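# A Golden-Ratio Threshold for Correlated Equilibria among the States of a Markov Environment

Claude

*Autonomous unpublished manuscript*

A finite Markov environment with discount factor $\gamma$ defines a game. Each state is a player, chooses one control action, and is paid the expected discounted reward obtained from that state under the resulting policy. The pure equilibria are known to be the optimal policies, and this paper asks whether the other equilibria are optimal too. It is shown that all correlated equilibria of all environments are optimal if and only if $\gamma\le(\sqrt5-1)/2$. The same threshold holds for coarse correlated equilibria. For environments with no cycle shorter than $\ell$, self-transitions aside, the exact condition is $\gamma+\gamma^\ell\le1$. Mixed Nash equilibria remain optimal somewhat beyond the threshold. When $\gamma$ is close to 1, however, they can be almost as bad as the worst policy, even with only four controlled states.

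## INTRODUCTION

An automaton in charge of one state of a Markov environment can randomize in two ways. It can draw a fresh action at each visit, or it can draw an action and hold it long enough to see the consequences. These are the behavioral and the mixed strategies of Kuhn (1953). They differ when a decision point can be revisited, as the absent-minded driver of Piccione and Rubinstein (1997) illustrates.

Witten (1977) built a controller from one bandit automaton per state, with each automaton rewarded through an estimate of discounted future reward. He proved that, when the estimates are exact, a policy which no automaton can improve is globally optimal. He also remarked that the automata form an $n$-person game, but set game theory aside because their payoffs are not linear in the action probabilities. That objection applies only to the first kind of randomization. Under the second, the automata play an ordinary finite game, which has mixed and correlated equilibria in the usual sense. *Are those equilibria optimal?*

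The question decides what can be deduced about the ensemble from a guarantee on its parts. A bandit automaton can be designed to do as well in the long run as any fixed action, whatever the other automata do (Auer *et al.*, 2002). The joint frequencies of play then approach the set of coarse correlated equilibria. Stronger guarantees lead to the set of correlated equilibria (Hart and Mas-Colell, 2000). Neither guarantee leads to pure equilibria in general.

Earlier results on such ensembles concern other notions of equilibrium or regret. Wheeler and Narendra (1986) paid every automaton the long-run average reward of an ergodic chain, and showed that the resulting game has no suboptimal pure equilibrium. Even-Dar *et al.* (2009) bounded the global loss by local regrets, measured against changing an action at a single visit. Kash *et al.* (2024) used that decomposition to show that slowly changing bandit automata control rapidly mixing ergodic environments for every $\gamma<1$. In none of these results does the value of the discount factor decide between success and failure. I know of no previous treatment of the correlated or mixed equilibria of Witten's game.

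Section 3 shows that every coarse correlated equilibrium is optimal when $\gamma+\gamma^\ell\le1$, where $\ell\ge2$ is the length of the shortest cycle of the environment. Section 4 shows that whenever this inequality fails, there is a deterministic environment with a suboptimal correlated equilibrium. Section 5 treats automata which randomize independently. Their equilibria are optimal over a strictly wider range of $\gamma$, but not for all $\gamma$. The counterexample given there applies also to the game of Wheeler and Narendra.

## 1. The Environment

There are $n$ states, each with a finite set of actions. Action $k$ in state $i$ gives mean reward $g_{ik}\in[0,1]$ and leads to state $j$ with probability $p_{ijk}$. A *pure policy* $\sigma$ assigns an action $\sigma_i$ to each state. For $\gamma\in(0,1)$, its expected discounted rewards are the solution of

$$e_i(\sigma)=(1-\gamma)g_{i\sigma_i}+\gamma\sum_j p_{ij\sigma_i}e_j(\sigma).\tag{1}$$

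Put $e_i^*=\max_\sigma e_i(\sigma)$. The optimality equation (Puterman, 1994, Chap. 6) says that the numbers

$$c_{ik}=e_i^*-(1-\gamma)g_{ik}-\gamma\sum_jp_{ijk}e_j^*$$

are nonnegative, and that for each $i$ at least one of them is zero. We call $k$ an *optimal action* at $i$ if $c_{ik}=0$. The *loss* $D_i(\sigma)=e_i^*-e_i(\sigma)$ is nonnegative and satisfies

$$D_i(\sigma)=c_{i\sigma_i}+\gamma\sum_jp_{ij\sigma_i}D_j(\sigma).\tag{2}$$

Draw an arc from $i$ to $j\ne i$ whenever $p_{ijk}>0$ for some $k$. The *girth* of the environment is the length of the shortest directed cycle, or infinity if there is none. Self-transitions are not arcs, so every environment has girth at least 2.

Witten attached rewards to the state entered, so that $g_{ik}=\sum_jp_{ijk}g_j$. Our counterexamples can be put in that form as follows. Given an environment with discount factor $\gamma'$, take any $\gamma\in(\gamma',1)$ and put $\xi=1-\gamma'/\gamma$. Give the old states reward 0, and add two absorbing states with rewards 1 and 0. Let action $k$ at $i$ enter these with probabilities $\xi g_{ik}$ and $\xi(1-g_{ik})$, and otherwise act as before. By (1), every $e_i(\sigma)$ is multiplied by the same constant $\xi/(1-\gamma')$. The girth is unchanged.

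## 2. The Game

Suppose time is divided into epochs, and each automaton holds one action throughout an epoch. We make Witten's idealization that the estimators settle at the solution of (1) before the policy changes. Automaton $i$ is then paid $e_i(\sigma)$ for an epoch in which $\sigma$ is used. All our results concern the finite game with these payoffs.

Write $\sigma^{ik}$ for $\sigma$ with its action at $i$ replaced by $k$. Let $\sigma$ be drawn from a distribution $\mu$ on pure policies. The *regret* and the *loss* of $\mu$ are

$$\rho(\mu)=\max_{i,k}\mathrm E[e_i(\sigma^{ik})-e_i(\sigma)],\qquad d(\mu)=\max_i\mathrm E[D_i(\sigma)].$$

We call $\mu$ *optimal* if $d(\mu)=0$, that is, if it uses only optimal policies. Three notions of equilibrium will be considered.

(i) $\mu$ is a *coarse correlated equilibrium* if $\rho(\mu)\le0$ (Moulin and Vial, 1978).

(ii) $\mu$ is a *correlated equilibrium* (Aumann, 1974) if

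$$\mathrm E[e_i(\sigma)-e_i(\sigma^{ik'})\mid\sigma_i=k]\ge0$$

for every $i$, every action $k$ used at $i$ with positive probability, and every $k'\ne k$. It is *strict* if all these inequalities are strict.

(iii) $\mu$ is a *Nash equilibrium* (Nash, 1951) if $\rho(\mu)\le0$ and the actions $\sigma_1,\dots,\sigma_n$ are independent.

Each notion implies the one before it.

The effect of one automaton on another is described by a first-passage quantity. Let $T$ be the time at which the environment, started at $j$ under $\sigma$, first occupies $i$. Put $h_{ji}(\sigma)=\mathrm E[\gamma^T]$, with $\gamma^\infty=0$. In particular, $h_{ii}=1$. The policies $\sigma$ and $\sigma^{ik}$ act identically before time $T$, so

$$e_j(\sigma^{ik})-e_j(\sigma)=h_{ji}(\sigma)\,[e_i(\sigma^{ik})-e_i(\sigma)].\tag{3}$$

If the girth is at least $\ell$ and there is an arc from $i$ to $j$, then $T\ge\ell-1$. Hence

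$$h_{ji}(\sigma)\le\gamma^{\ell-1},\tag{4}$$

with equality only if $T=\ell-1$ with probability 1.

## 3. Optimal Equilibria

Fix an integer $\ell\ge2$ and put

$$\kappa=\frac{\gamma}{1-\gamma^\ell}.$$

Thus $\kappa\le1$ exactly when $\gamma+\gamma^\ell\le1$. As in the smoothness arguments of Roughgarden (2015), we examine the deviation of a single player to an optimal action, and then average over $\mu$.

LEMMA. *Let the girth be at least $\ell$, and let $k$ be an optimal action at $i$. If $p_{iik}=1$, then $D_i(\sigma^{ik})=0$. Otherwise, with $q_j=p_{ijk}/(1-p_{iik})$,*

$$D_i(\sigma^{ik})\le\kappa\sum_{j\ne i}q_jD_j(\sigma).\tag{5}$$

*If the two sides of* (5) *are equal and positive, then $D_i(\sigma)=0$, and $h_{ji}(\sigma)=\gamma^{\ell-1}$ for every $j\neq i$ with $q_j>0$.*

*Proof.* The first assertion follows from (2). For the others, write $D'=D_i(\sigma^{ik})$ and omit the argument $\sigma$. By (2) and (3),

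$$D'=\frac{\gamma(1-p_{iik})}{1-\gamma p_{iik}}\sum_{j\ne i}q_jD_j(\sigma^{ik})\le\gamma\sum_{j\ne i}q_j\,[D_j+h_{ji}(D'-D_i)].$$

Therefore

$$(1-\gamma^\ell)D'\le\gamma\sum_{j\ne i}q_jD_j-\gamma\sum_{j\ne i}q_j\,[(\gamma^{\ell-1}-h_{ji})D'+h_{ji}D_i].$$

When $q_j>0$, both terms in the last bracket are nonnegative by (4). This gives (5). Equality requires both terms to vanish, which gives the final assertion when $D'>0$. ∎

THEOREM 1. *If the girth is at least $\ell$ and $\gamma+\gamma^\ell\le1$, then every coarse correlated equilibrium is optimal. If moreover $\gamma+\gamma^\ell<1$, then every distribution $\mu$ satisfies*

$$d(\mu)\le\frac{1-\gamma^\ell}{1-\gamma-\gamma^\ell}\,\rho(\mu).\tag{6}$$

*Proof.* Put $d_i=\mathrm E[D_i(\sigma)]$ and $d=d(\mu)$. If $k$ is optimal at $i$, the lemma gives

$$d_i\le\mathrm E[D_i(\sigma^{ik})]+\rho(\mu)\le\kappa d+\rho(\mu).$$

Hence $(1-\kappa)d\le\rho(\mu)$, which settles the case $\kappa<1$.

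Now let $\kappa=1$ and $\rho(\mu)\le0$, and suppose that $d>0$. Let $I=\{i:d_i=d\}$. For $i\in I$, write $i\Rightarrow j$ if $j\ne i$ and $p_{ijk}>0$ for some optimal action $k$ at $i$.

Take $i\in I$ and any optimal action $k$ at $i$. We have $p_{iik}<1$, since otherwise $d_i\le0$. Thus

$$d\le\mathrm E[D_i(\sigma^{ik})]\le\sum_{j\ne i}q_jd_j\le d.$$

It follows that $i\Rightarrow j$ implies $j\in I$, and that (5) is an equality for every $\sigma$ in the support of $\mu$.

For each $j\in I$, fix a policy $\sigma(j)$ in the support with $D_j(\sigma(j))>0$. By the last part of the lemma,

$$i\Rightarrow j\quad\text{implies}\quad D_i(\sigma(j))=0\ \text{ and }\ h_{ji}(\sigma(j))=\gamma^{\ell-1}.\tag{7}$$

The second conclusion implies that the environment, started at $j$ under $\sigma(j)$, is certainly at $i$ after $\ell-1$ steps. For a given $j$ this can hold for only one $i$. So at most one arrow enters each state of $I$.

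On the other hand, each $i\in I$ has an arrow $i\Rightarrow j$. By (7) and (2), the action of $\sigma(j)$ at $i$ is optimal and leads only to states which have zero loss under $\sigma(j)$. One of these states differs from $i$, and none of them is $j$. So at least two arrows leave each state of $I$.

Counting arrows gives $2|I|\le|I|$, a contradiction. ∎

## 4. Suboptimal Equilibria

The examples in this section are described by costs. Every action has a nonnegative cost, every state has a free action, and there is a cost-free absorbing state, the *sink*. Taking $g_{ik}$ to be 1 minus a small fixed multiple of the cost gives an environment with $e_i^*=1$. Its loss is a fixed positive multiple of the total discounted cost, which we denote by $J_i(\sigma)$.

A small example shows the role of $\kappa$ when $\ell=2$. Each of two states can *pass* to the other for nothing, *pay* 1 to move to the other, or *stop* by paying $q>0$ to enter the sink. Give probability $\xi$ to each of (pay, stop) and (stop, pay), and the remainder to (pass, pass). Each automaton has expected cost $\xi(1+q+\gamma q)$. For small $\xi$, it would do worse by always paying or always stopping. By always passing it would incur $\xi(\kappa+\gamma q)$, because it would sometimes be caught in a cycle with a partner who pays.

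If $\kappa>1$, the choice $q=\kappa-1$ therefore gives a suboptimal coarse correlated equilibrium. If $\kappa<1$, the ratio of loss to regret tends to $1/(1-\kappa)$ as $q\to0$. So the constant in (6) is best possible for $\ell=2$.

This example is not a correlated equilibrium, since an automaton told to pay would always prefer to pass. In a correlated equilibrium each costly action needs its own justification. A cycle supplies one by the threat of a much larger cost, and the difficulty is to justify the largest costs. Nevertheless, the threshold does not move.

THEOREM 2. *If $\gamma+\gamma^\ell>1$, there is a deterministic environment of girth $\ell$ with a strict correlated equilibrium which is not optimal. All its states but one have at most two actions.*

*Proof.* We have $\kappa>1$, $\gamma>\frac12$ and $\gamma(1+\gamma)>1$. Put

$$A=\frac{16}{1-\gamma},\qquad B=\frac4{\gamma^3},$$

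and choose further constants in the following order.

(a) Choose $\theta>1$ with $\theta^2<\gamma(1+\gamma)$.

(b) Choose $R>1$ so large that $\varepsilon=1/(R(1-\gamma^\ell))$ satisfies $\kappa-\varepsilon>1+\varepsilon$. Then choose $\alpha$ with $1<\alpha<(\kappa-\varepsilon)/(1+\varepsilon)$.

(c) Choose an integer $L\ge\ell$ with $\alpha^L>AB+1$.

(d) Choose an integer $K$ so large that $M=(1+\gamma)\theta^K$ satisfies

$$M\ge2,\qquad \tfrac12\gamma^3M>\frac{AR^L}{1-\gamma^\ell},\qquad\gamma^{K+1}A\le1.$$

One more integer, $N$, will be chosen last.

*The environment.* It has a *chain* $x_0,\dots,x_L$, a *selector* $s$, and $N$ branches. Branch $j$ consists of a *gate* $y_j$ and a *ladder*, whose rungs are the pairs $\{a_{j,r},b_{j,r}\}$ for $0\le r\le K$. Action 0 is always free. In the table, $x_{L+1}$ means $s$, while $a_{j,-1}$ and $a_{j,-2}$ both mean $x_0$.

| State | Action 0 leads to | Other actions | Their cost | They lead to |
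|---|---|---|---|---|
| $x_0$ | $x_1$ | 1 | $A$ | sink |
| $x_t$, $1\le t\le L$ | $x_{t+1}$ | 1 | $AR^t$ | $x_{t-1}$, in $\ell-1$ steps |
| $s$ | $x_0$ | $j=1,\dots,N$ | 1 | $y_j$ |
| $y_j$ | $x_0$ | 1 | 1 | $a_{j,K}$ |
| $a_{j,r}$ | $a_{j,r-1}$ | 1 | $\theta^r$ | $b_{j,r}$ |
| $b_{j,r}$ | $a_{j,r-2}$ | 1 | $\theta^r$ | sink |

Each descent from $x_t$ to $x_{t-1}$ passes through its own $\ell-2$ intermediate states, which have only a free action. A cycle through $s$ contains the whole chain, and so is longer than $\ell$. A cycle avoiding $s$ contains a descent and at least one further step. One descent followed by one ascent is a cycle, so the girth is exactly $\ell$.

*Margins.* Fix a state $i$, an action $k$, and an alternative $k'\ne k$. The corresponding *margin* of a policy $\sigma$ is $J_i(\sigma^{ik'})-J_i(\sigma)$ if $\sigma_i=k$, and zero otherwise. It is never less than $-J_i(\sigma)$. Nonnegative weights on policies give a strict correlated equilibrium, after normalization, if every weighted total of margins is positive.

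It suffices to arrange this for $k\ne0$. Indeed, the policy which uses action 0 everywhere has a positive margin whenever $k=0$, and contributes nothing when $k\ne0$. It can be added at the end with a sufficiently large weight.

We use four families of policies. In each policy, the states not mentioned use action 0. What a state "receives" is the weighted margin of its nonzero action. For $s$, it is counted separately for each action $j$ and each alternative.

*First family.* For $0\le t<L$, let $x_t$ and $x_{t+1}$ use action 1. Write $c=AR^{t+1}$. Then

$$J_{x_t}\le\frac{AR^t}{1-\gamma^\ell}=\varepsilon c,\qquad J_{x_{t+1}}\le(1+\varepsilon)c.$$

If $x_t$ switches to action 0, it enters a cycle through $x_{t+1}$ and its cost becomes $\kappa c$. Give this policy weight $\alpha^{L-t-1}/((1+\varepsilon)c)$. Then $x_t$ receives more than $\alpha^{L-t}$, and $x_{t+1}$ receives at least $-\alpha^{L-t-1}$.

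Over the whole family, $x_0$ receives more than $\alpha^L$, each of $x_1,\dots,x_{L-1}$ receives a positive amount, and $x_L$ receives at least $-1$.

*Second family.* For each $j$, let $s$ use action $j$, and let $x_L$, $y_j$, $a_{j,K}$ and $b_{j,K}$ use action 1. The total costs from $b_{j,K}$, $a_{j,K}$, $y_j$ and $s$ are respectively

$$\theta^K,\qquad M,\qquad1+\gamma M,\qquad1+\gamma+\gamma^2M.$$

All are at most $2M$. The cost from $x_L$ is $AR^L/(1-\gamma^\ell)<\frac12\gamma^3M$, and becomes at least $\gamma^3M$ if $x_L$ switches. Give each of these $N$ policies weight $B/(2MN)$.

In total, $x_L$ receives more than 1. Each of $y_j$, $a_{j,K}$, $b_{j,K}$, and action $j$ of $s$ receives at least $-B/N$.

*Third family.* For each $j$, let $s$ use action $j$, and let $x_0$ and $y_j$ use action 1. The cost from $x_0$ is $A$, and from $a_{j,K}$ it is $\gamma^{K+1}A\le1$. Hence $J_{y_j}\le2$ and $J_s\le3$. A switch to action 0 by either $y_j$ or $s$ makes that state's cost $\gamma A$. A switch by $s$ to another gate makes its cost $1+\gamma^2A$. Since $\gamma^2A>4$, all these margins exceed 1. Give each policy weight $B/N$.

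Each of $y_j$ and action $j$ of $s$ receives more than $B/N$. In total, $x_0$ receives at least $-AB$.

*Fourth family.* In these policies all $N$ ladders behave alike, so we omit the index $j$. The selector uses action 0, and so no trajectory passes from one ladder to another. There is one policy for each ladder position $z$. In it, $z$ uses action 1, and so do both states of the rung to which action 0 at $z$ leads. If action 0 at $z$ leads to $x_0$, then $x_0$ uses action 1 in place of a rung. The costs from $z$ are as follows.

| $z$ | Cost from $z$ | Cost if $z$ switches to action 0 |
|---|---|---|
| $a_0$ | $1+\gamma^2A$ | $\gamma A$ |
| $a_r$, $r\ge1$ | $\theta^r$ | $\gamma(1+\gamma)\theta^{r-1}$ |
| $b_r$, $r\le1$ | $\theta^r$ | $\gamma A$ |
| $b_r$, $r\ge2$ | $\theta^r$ | $\gamma(1+\gamma)\theta^{r-2}$ |

In the second row, the trajectory $a_r,b_r,a_{r-2},\dots$ skips the costly rung $r-1$ and meets no further cost. By the choices of $A$ and $\theta$, the margin of $z$ is positive in every row.

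The other positions using action 1 in this policy lie on a lower rung, or equal $x_0$. Their margins are at least $-\max(M,A)$. We can therefore choose weights, working from rung $K$ down to rung 0, so that every ladder state receives at least 1 from the family. The state $x_0$ then receives at least $-C$ for some $C>0$. Neither the weights nor $C$ depend on $N$, because each policy serves all the ladders at once.

Now choose $N\ge2BC$ and multiply these weights by $2B/N$. Every ladder state receives at least $2B/N$, and $x_0$ receives at least $-1$.

*Totals.* Adding the four families, we find that

- $x_0$ receives more than $\alpha^L-AB-1>0$;
- $x_1,\dots,x_{L-1}$ receive positive amounts;
- $x_L$ receives more than $-1+1=0$;
- each gate, and each nonzero action of $s$, receives more than $-B/N+B/N=0$;
- each ladder state receives at least $-B/N+2B/N>0$.

We obtain a strict correlated equilibrium. It uses costly actions with positive probability, so it is not optimal. ∎

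Strictness and positive loss both survive small changes in $p$. For $\gamma>(\sqrt5-1)/2$ there are therefore examples in which every transition probability is positive, so that every state is visited under every policy.

The two theorems determine when small regret forces good control.

COROLLARY. *For a sequence of pure policies, let $\mu_T$ be the empirical distribution of the first $T$ terms. The implication*

$$\limsup_{T\to\infty}\rho(\mu_T)\le0\quad\Longrightarrow\quad d(\mu_T)\to0$$

*holds for all sequences in all environments of girth at least $\ell$ if and only if $\gamma+\gamma^\ell\le1$.*

*Proof.* The functions $\rho$ and $d$ are continuous on a compact set. If $\limsup\rho(\mu_T)\le0$, every limit point of $\mu_T$ is a coarse correlated equilibrium, and Theorem 1 gives the implication when $\gamma+\gamma^\ell\le1$. Otherwise, strictness allows us to take the probabilities in Theorem 2 rational. A periodic sequence with those frequencies violates the implication. ∎

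## 5. Effects of Independence

The equilibria of Section 4 coordinate the actions at different states. We now suppose that the automata randomize independently. In the sufficient condition for optimality, this is worth one additional unit of girth, apart from the endpoint.

THEOREM 3. *If the girth is at least $\ell$ and $\gamma+\gamma^{\ell+1}<1$, then every Nash equilibrium is optimal. In particular, this holds in every environment when $\gamma\le0.68$.*

*Proof.* Put $Z_i(\sigma)=e_i(\sigma)-\mathrm E[e_i(\sigma)]$. By (1), there are constants $f_{ik}$ such that

$$Z_i(\sigma)=f_{i\sigma_i}+\gamma\sum_jp_{ij\sigma_i}Z_j(\sigma).\tag{8}$$

Let $W$ be the length of the smallest interval containing $Z_i(\sigma)$ for all $i$ and all $\sigma$ in the support.

Let $k$ be an action used at $i$, and write $Z_i^k=Z_i(\sigma^{ik})$. All actions used in a Nash equilibrium give their player the same expected payoff, so $\mathrm E[Z_i^k]=0$. The support is a product set, so it contains $\sigma^{ik}$ whenever it contains $\sigma$. By (8), $Z_i^k$ therefore lies in an interval of length $\gamma W$.

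If a variable in $[-a,b]$ has mean zero, its positive and negative parts each have mean at most $ab/(a+b)\le(a+b)/4$. Thus both parts of $Z_i^k$ have mean at most $\gamma W/4$. The same holds for $Z_i$, since by independence its law is a mixture of the laws of the $Z_i^k$.

Evaluate (8) at $\sigma^{ik}$, take expectations, and use (3). The term $j=i$ has mean zero, and we obtain

$$f_{ik}=-\gamma\sum_{j\ne i}p_{ijk}\,\mathrm E[h_{ji}(Z_i^k-Z_i)].$$

By (4), $|f_{ik}|\le\gamma^{\ell+1}W/2$. Equation (8) now gives $|Z_i(\sigma)|\le\gamma^{\ell+1}W/(2(1-\gamma))$ on the support. Hence

$$W\le\frac{\gamma^{\ell+1}}{1-\gamma}\,W,$$

and so $W=0$.

All policies in the support thus have the same losses $d_1,\dots,d_n$. Let $d_i$ be the largest, and let $k$ be an optimal action at $i$. For $\sigma$ in the support, (2) and (3) give

$$\Big(1-\gamma\sum_jp_{ijk}h_{ji}\Big)\big(D_i(\sigma^{ik})-d_i\big)=\gamma\sum_jp_{ijk}d_j-d_i\le-(1-\gamma)d_i.$$

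The first factor is positive. If $d_i>0$, automaton $i$ would therefore gain by always using $k$. Hence $d_i=0$. ∎

One might now expect Nash equilibria to be optimal for every $\gamma$, as Witten's behavioral equilibria are. They are not.

THEOREM 4. *For every $\eta>0$ and every $\gamma$ sufficiently close to 1, there is an environment consisting of four states and a sink, with a Nash equilibrium that uses every action and satisfies*

$$\frac{\mathrm E[e_i(\sigma)]-\min_\sigma e_i(\sigma)}{\max_\sigma e_i(\sigma)-\min_\sigma e_i(\sigma)}<\eta\qquad(i=1,2,3,4).\tag{9}$$

*The same statement holds for the game in which every automaton is paid $\sum_je_j(\sigma)$.*

*Proof.* Each of the states $1,2,3,4$ has an action *stop*, which leads to the sink. There are six other actions. In the table, $\delta>0$ is small and $\lambda>0$ is a constant specified below.

| Action $a$ | State | Leads to | $\omega_a$ | $r^\circ_a$ |
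|---|---|---|---|---|
| $u$ | 1 | 3 | 8 | $-8$ |
| $v$ | 2 | 3 | 8 | $-8$ |
| $t$ | 3 | 4 | 5 | 5 |
| $x$ | 4 | 1 with probability $1-\lambda\delta^2$, otherwise the sink | 1 | 2 |
| $y$ | 4 | 2 with probability $1-\lambda\delta^2$, otherwise the sink | 1 | 2 |
| $z$ | 4 | $1,2,3$ with probabilities $\frac1{16},\frac1{16},\frac78$ | 1 | $-3$ |

Put $\gamma=1-\tau\delta^3$, with $\tau>0$ also specified below. Let the automata choose independently, using each action $a$ with probability $\delta/\omega_a$ and otherwise stopping. We shall find rewards which make every automaton indifferent among all its actions.

Give action $a$ the reward $\frac12+r_a/18$. Give the stop actions and the sink the reward $\frac12$. Identify a pure policy with the set $S$ of its non-stop actions, and let $G_S(i,b)$ be the expected discounted number of uses of $b$, starting from $i$. Then

$$e_i(S)=\tfrac12+\frac{1-\gamma}{18}\,V_i(S),\qquad V_i(S)=\sum_bG_S(i,b)\,r_b.$$

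Let $i(a)$ be the state to which $a$ belongs, and define a $6\times6$ matrix by

$$H_{ab}=\frac1\delta\sum_{S\ni a}\Pr(S)\,\big[G_S(i(a),b)-G_{S\setminus\{a\}}(i(a),b)\big].\tag{10}$$

For the common-payoff game, sum the bracket over all four starting states instead of using $i(a)$. In either game, independence shows that $(Hr)_a$ is a positive multiple of the expected gain from using $a$ rather than stopping. So $Hr=0$ implies equilibrium.

We evaluate $H$ as $\delta\to0$. The estimates are uniform for $\tau$ in any compact subset of $(0,\infty)$. Put

$$S_1=\{u,t,x\},\qquad S_2=\{v,t,y\},\qquad S_3=\{u,v,t,z\},$$

and let $\chi_1,\chi_2,\chi_3$ be their indicator vectors, in the order $(u,v,t,x,y,z)$.

If $S$ contains none of these sets, then from each state the sink is reached within four steps with probability bounded away from zero. Hence $G_S=O(1)$. Among such policies, the singletons contribute $\operatorname{diag}(1/\omega_a)+O(\delta)$ to $H$. Those with two or more elements have probability $O(\delta^2)$ and contribute $O(\delta)$. Five policies remain.

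The policy $S_1$ has probability $(1+O(\delta))\delta^3/40$. For each of the three states $i$ on its cycle and each $b\in S_1$,

$$G_{S_1}(i,b)=\frac{1+O(\delta^2)}{1-\gamma^3(1-\lambda\delta^2)}=\frac{1+O(\delta)}{\lambda\delta^2}.$$

All other entries of $G_{S_1}$ vanish. The policy $S_2$ is symmetric to it.

The policies $S_1\cup\{v\}$ and $S_2\cup\{u\}$ have probability $O(\delta^4)$, and their brackets in (10) are $O(\delta^{-2})$. They contribute $O(\delta)$.

The policy $S_3$ has probability $(1+O(\delta))\delta^4/320$. It induces an irreducible chain on the four states which does not depend on $\delta$. The stationary distribution of this chain is $\frac8{17}(\frac1{16},\frac1{16},1,1)$. Hence, for each of the four states $i$,

$$G_{S_3}(i,b)=\frac{8\nu_b}{17\tau\delta^3}+O(1),\qquad\nu=(\tfrac1{16},\tfrac1{16},1,0,0,1).\tag{11}$$

Deleting any action from $S_1$, $S_2$ or $S_3$ leaves a policy with $G=O(1)$. In the original game we therefore have

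$$H=\operatorname{diag}(1/\omega_a)+\frac{\chi_1\chi_1^{\mathsf T}+\chi_2\chi_2^{\mathsf T}}{40\lambda}+\frac{\chi_3\nu^{\mathsf T}}{680\tau}+O(\delta).$$

In the common-payoff game, the second and third terms are multiplied by 3 and 4 respectively.

Introduce a parameter $w\in[2,4]$. Take $\lambda=1/80$ and $\tau=1/(680w)$ in the original game, and $\lambda=3/80$ and $\tau=4/(680w)$ in the other. In both cases $H$ is continuous in $w$, and, uniformly in $w$,

$$H=Q+w\chi_3\nu^{\mathsf T}+O(\delta),\qquad Q=\operatorname{diag}(1/\omega_a)+2\chi_1\chi_1^{\mathsf T}+2\chi_2\chi_2^{\mathsf T}.$$

The matrix $Q$ is positive definite. The vector $r^\circ$ in the table satisfies $\chi_1^{\mathsf T}r^\circ=\chi_2^{\mathsf T}r^\circ=-1$ and $\nu^{\mathsf T}r^\circ=1$, and

$$Qr^\circ=(-1,-1,1,2,2,-3)^{\mathsf T}-2\chi_1-2\chi_2=-3\chi_3.$$

It follows that

$$\det(Q+w\chi_3\nu^{\mathsf T})=(1+w\,\nu^{\mathsf T}Q^{-1}\chi_3)\det Q=(1-w/3)\det Q,$$

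and that at $w=3$ the kernel of this matrix is spanned by $r^\circ$.

For all small $\delta$, then, $\det H$ has opposite signs at $w=2$ and $w=4$. It vanishes at some $w_\delta$ between them, and necessarily $w_\delta\to3$. Take $w=w_\delta$, and choose a null vector $r$ of $H$ with $\|r\|=\|r^\circ\|$ and $\nu^{\mathsf T}r\ge0$. Every limit point of these vectors as $\delta\to0$ lies in the kernel just found, so $r\to r^\circ$. For small $\delta$ the rewards thus lie in $[0,1]$, and we have an exact Nash equilibrium.

Since $\nu^{\mathsf T}r\to1$, (11) shows that $V_i(S_3)$ is positive and of exact order $\delta^{-3}$. Every other policy has $V_i=O(\delta^{-2})$, and $S_3$ is used with probability $O(\delta^4)$. The ratio in (9) is therefore $O(\delta)$.

Finally, fix $\delta$ so small that (9) holds, and let $\gamma_0$ be the resulting discount factor. For any $\gamma\in(\gamma_0,1)$, divert every transition to the sink with probability $1-\gamma_0/\gamma$. This leaves all the $V_i(S)$ unchanged, so it preserves both the equilibrium and (9). ∎

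The common-payoff example carries over to the game of Wheeler and Narendra. Replace $p_{ijk}$ by $\gamma p_{ijk}+(1-\gamma)/n$, where $n=5$. If a policy had transition matrix $P$, its new stationary distribution is $\frac{1-\gamma}{n}\mathbf 1^{\mathsf T}(I-\gamma P)^{-1}$. Its long-run average reward is therefore $\frac1n\sum_je_j(\sigma)$. Thus their game can have a mixed equilibrium arbitrarily close to the worst policy, in the relative sense of (9), with five states and all transition probabilities positive.

## 6. Conclusions

When the automata redraw their actions at every visit, Witten's theorem says that equilibrium implies optimality for every discount factor. When they hold their actions, the implication depends on the discount factor and on how quickly the environment can return to a state. For correlated and coarse correlated equilibria, it holds throughout the environments of girth at least $\ell$ exactly when $\gamma+\gamma^\ell\le1$. With no restriction on the environment, the limit is $\gamma=0.618\ldots$.

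These results describe what equilibrium or small regret can guarantee when the estimators are exact. They do not assert that any particular learning rule is attracted to a suboptimal equilibrium, and the loss in Theorem 2, though positive, may be very small.

Two thresholds remain undetermined. Theorems 3 and 4 place the threshold for Nash equilibria at or above $0.682\ldots$, the real root of $\gamma+\gamma^3=1$, and strictly below 1. Also, the construction in Theorem 2 uses one state with many actions, so the threshold for correlated equilibria may be higher when every automaton has only two.

## REFERENCES

AUER, P., CESA-BIANCHI, N., FREUND, Y., AND SCHAPIRE, R. E. (2002), The nonstochastic multiarmed bandit problem, *SIAM J. Comput.* **32**, 48.

AUMANN, R. J. (1974), Subjectivity and correlation in randomized strategies, *J. Math. Econ.* **1**, 67.

EVEN-DAR, E., KAKADE, S. M., AND MANSOUR, Y. (2009), Online Markov decision processes, *Math. Oper. Res.* **34**, 726.

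HART, S., AND MAS-COLELL, A. (2000), A simple adaptive procedure leading to correlated equilibrium, *Econometrica* **68**, 1127.

KASH, I. A., REYZIN, L., AND YU, Z. (2024), Slowly changing adversarial bandit algorithms are efficient for discounted MDPs, *in* "Proc. Algorithmic Learning Theory"; arXiv:2205.09056.

KUHN, H. W. (1953), Extensive games and the problem of information, *in* "Contributions to the Theory of Games II," p. 193, Princeton Univ. Press, Princeton, N.J.

MOULIN, H., AND VIAL, J.-P. (1978), Strategically zero-sum games: The class of games whose completely mixed equilibria cannot be improved upon, *Int. J. Game Theory* **7**, 201.

NASH, J. F. (1951), Non-cooperative games, *Ann. Math.* **54**, 286.

PICCIONE, M., AND RUBINSTEIN, A. (1997), On the interpretation of decision problems with imperfect recall, *Games Econ. Behav.* **20**, 3.

PUTERMAN, M. L. (1994), "Markov Decision Processes," Wiley, New York.

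ROUGHGARDEN, T. (2015), Intrinsic robustness of the price of anarchy, *J. ACM* **62**, Article 32.

WHEELER, R. M., AND NARENDRA, K. S. (1986), Decentralized learning in finite Markov chains, *IEEE Trans. Automat. Control* **AC-31**, 519.

WITTEN, I. H. (1977), An adaptive optimal controller for discrete-time Markov environments, *Inform. Contr.* **34**, 286.
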